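# Robust Learning from Batches with Memory: Observed Contexts Are (Nearly) Free

Claude

*Autonomous unpublished manuscript*

## Abstract

When data arrive in batches of $n$ samples and a fraction $\beta$ of the batches is adversarial, structured densities can be learned efficiently to total variation (TV) distance about $\beta/\sqrt n$, from a nearly optimal number of samples. This is known for i.i.d. genuine samples. We show that it remains true when samples are dependent within a batch and differently distributed across batches. In our model each sample is drawn from an unknown distribution attached to an observed *context*. Sources are independent, and each picks its contexts by an arbitrary rule that may depend on its earlier samples.

For $\beta$ below an absolute constant, a polynomial-time filter sets aside an $O(\beta)$ fraction of the batches. It learns piecewise-polynomial conditional densities with $k$ parameters in all to TV distance $O(\beta\sqrt{\log(1/\beta)/n})$, on average over the remaining genuine samples. It uses $\tilde O(k/\beta^2)$ batches, which is optimal up to logarithmic factors. The error does not depend on the number of contexts, their frequencies, or any mixing time.

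Consequently, every discrete Bayesian network on $n$ variables with a known graph can be learned to TV distance $O(\beta\sqrt{n\log(1/\beta)})$, with no assumption on its parameters. When genuine batches are trajectories of one absorbing Markov chain with $k$ possible transitions, the same filter learns the law of the entire trajectory to TV distance $O(\beta\log^{3/2}(1/\beta))$, from $\tilde O(k/\beta^2)$ trajectories of any length.

## 1. Overview

### 1.1. Robust learning from batches

Suppose that many people each report $n$ flips of the same coin, and that a fraction $\beta$ of them lie. A report whose frequency of heads is off by much more than $1/\sqrt n$ stands out. The liars can therefore move a careful estimate by only about $\beta/\sqrt n$.

(Qiao & Valiant, 2017) showed that $\Theta(\beta/\sqrt n)$ is the best possible TV error for every finite alphabet. (Jain & Orlitsky, 2019) gave a polynomial-time, sample-optimal algorithm with error $O(\Delta)$, where
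$$\Delta:=\beta\sqrt{\ln(1/\beta)/n}.$$
Following (Chen et al., 2019; 2020; Jain & Orlitsky, 2020), the work of (Jain & Orlitsky, 2021) achieved this error for piecewise-polynomial densities with $k$ parameters, using $\tilde O(k/\Delta^2)$ samples. Up to logarithmic factors, that many are needed even without an adversary.

### 1.2. Batches with memory

These results need the genuine samples to be independent draws from one distribution, or nearly so. Their motivating applications rarely behave this way. A word depends on the preceding words, a sensor reading depends on the sensor's state, and users choose which products to rate. What honest sources plausibly share is a *conditional* distribution.

We therefore consider the following model. There is a finite set $\mathcal S$ of contexts, and an unknown real distribution $p_s$ for each $s\in\mathcal S$. Each of $m$ independent sources produces a batch
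$$(s_1,x_1),\ldots,(s_n,x_n).$$
The source chooses $s_i$ from its own past by an arbitrary, possibly randomized rule. The rules are unknown and may differ between sources. Given the past and $s_i$, the observation $x_i$ is drawn from $p_{s_i}$. An adversary then sees all $m$ *clean* batches and replaces at most $\beta m$ of them. The batches left intact are *genuine*. The learner knows the bound $\beta$.

One context gives the usual model. Other special cases are Markov sources of any order, Bayesian networks, regression on a discrete covariate with source-specific designs, and controlled processes run under arbitrary policies.

Treating contexts separately wastes the batch structure. If they are equally frequent, a batch has only $n/|\mathcal S|$ samples from each, and the resulting bound is $\Delta\sqrt{|\mathcal S|}$.

Treating them jointly raises a new difficulty, because the adversary can supply most of the data for a context. Suppose that one genuine source visits a context many times, while very many adversarial sources visit it once each. The pooled estimate follows the adversary, and the genuine batch looks like the outlier. The same adversarial batches can do this in many contexts. A filter that deletes the outliers of an arbitrary violated test may then delete only genuine batches.

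### 1.3. Overview of results and applications

We show that memory and heterogeneity of this kind cost at most logarithmic factors in samples and a constant factor in accuracy.

* Arbitrary conditional distributions can be learned to average $\mathcal A_k$ distance $O(\Delta)$, and piecewise-polynomial ones to average TV distance $O(\Delta)$. Both results use $\tilde O(k/\Delta^2)$ samples, and the averages exclude an $O(\beta)$ fraction of the sources (Theorems 1 and 2).
* Every discrete Bayesian network with a known graph can be learned from a number of samples nearly linear in its table size, at corruption rates up to about $1/\sqrt n$ (Corollary 3).
* For absorbing or stationary Markov chains, the law of the whole batch can be learned to TV distance $\tilde O(\beta)$ from a nearly optimal number of batches (Theorem 4 and Corollary 5).

We do not obtain a dimension-free TV bound for general Bayesian networks.

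### 1.4. Other related works

For i.i.d. batches, (Kamath et al., 2026) give a sum-of-squares estimator with error $O(\Delta)$. They also give statistical-query evidence that the factor $\sqrt{\log(1/\beta)}$ is needed for efficient algorithms. Their estimator, like that of (Qiao & Valiant, 2017), tolerates genuine sources that are close in TV distance, and pays that distance in its error. Our sources may use entirely different contexts. (Qiao, 2018) allows source-specific input distributions in realizable classification.

Adversarial sources with dependent data have been studied in reinforcement learning (Chen et al., 2023; Maity & Mitra, 2026). The Markovian guarantees of the latter work depend on a mixing time. (Rohatgi et al., 2025) study how misspecification is amplified by sequence length in autoregressive models.

(Cheng et al., 2018) learn binary Bayesian networks to TV distance $O(\beta\sqrt{\log(1/\beta)}/(\alpha c))$. They require every parental configuration to have probability at least $\alpha$, and every table entry to lie in $[c,1-c]$. (Arulandu et al., 2025) learn arbitrary binary product distributions to TV distance $O(\beta\log(1/\beta))$ with polynomially many samples. They show that this error is nearly optimal for statistical-query algorithms. Corollary 5 attains it with nearly linearly many samples, over any finite alphabets.

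Several of our ingredients come from earlier work.

* Filtering is due to (Diakonikolas et al., 2016). Comparing the empirical variance of batches with the variance their mean predicts is due to (Jain & Orlitsky, 2019).
* Our dyadic tests and our use of Grothendieck's inequality follow (Jain & Orlitsky, 2019; 2021; Chen et al., 2020).
* Residuals centered by context appear in (Cheng et al., 2018), and a dual description of the TV distance between product distributions appears in (Arulandu et al., 2025).
* The recursion in Lemma 9 resembles the variance recursions of horizon-free reinforcement learning (Zhang et al., 2021).

### 1.5. Organization of the paper

Section 2 states the results. Section 3 describes and analyzes the filter for a general family of tests. Sections 4 and 5 supply the tests for real distributions and for Markov chains. The appendix proves the concentration properties.

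## 2. Main techniques, results, and applications

Throughout, $c$ and $C$ are positive absolute constants whose values may change.

### 2.1. Conditional density estimation in $\mathcal A_k$ distance

Let $\mathcal A_k$ be the collection of unions of at most $k$ intervals, and let $\|p-q\|_{\mathcal A_k}:=\sup_{A\in\mathcal A_k}|p(A)-q(A)|$. For a collection $H$ of batches and a function $\varphi$ of the context, write
$$\operatorname{avg}_H\varphi(s):=\frac1{|H|n}\sum_{b\in H}\sum_{i=1}^n\varphi(s_{bi}).$$

**Theorem 1.** *In the model of Section 1.2, let $0<\beta<c$ and $m\ge Ck\log^6(2mn)/\beta^2$. A randomized algorithm running in time $\mathrm{poly}(m,n)$ outputs a collection $W$ of batches, and distributions $q_s$, such that the following holds with probability at least $0.9$. The genuine batches $H\subseteq W$ number at least $(1-9\beta)m$, and for all integers $k_s\ge0$ with $\sum_s k_s\le k$,*
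$$\operatorname{avg}_H\|p_s-q_s\|_{\mathcal A_{k_s}}\le C\Delta .$$

*Remark.* With a single context, error $\Omega(\beta/\sqrt n)$ is unavoidable, and error $O(\Delta)$ requires $\Omega(k/\Delta^2)$ samples. Both bounds in the theorem are therefore nearly optimal. If fewer batches are available, the algorithm can be run with a larger $\beta$.

Some genuine sources must be excluded. Let $\lfloor\beta m\rfloor$ of them use only a private context and always observe 0. The adversary can supply equally many batches that use this context and always observe 1. By symmetry, the error averaged over all genuine sources is then $\Omega(\beta)$.

### 2.2. Conditional density estimation in TV distance

Let $\mathrm{opt}_{t,d}(p)$ be the TV distance from $p$ to the $t$-piecewise degree-$d$ distributions. We use the following result of (Acharya et al., 2017), in the form stated as Theorem 2 of (Jain & Orlitsky, 2021). For an absolute constant $\alpha$, an efficient procedure converts a distribution $q$ into a distribution $\hat p$ such that, for all $p$,
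$$\|p-\hat p\|_{TV}\le\alpha\,\mathrm{opt}_{t,d}(p)+O(\|p-q\|_{\mathcal A_{t(d+1)}})+\epsilon .$$
Applying it to each $q_s$ with $\epsilon=\Delta$ gives the next theorem.

**Theorem 2.** *Under the assumptions of Theorem 1, let $t_s,d_s$ be given with $\sum_s t_s(d_s+1)\le k$. A polynomial-time algorithm outputs distributions $\hat p_s$ such that, with probability at least $0.9$ and for $H$ as in Theorem 1,*
$$\operatorname{avg}_H\|p_s-\hat p_s\|_{TV}\le\alpha\cdot\operatorname{avg}_H\mathrm{opt}_{t_s,d_s}(p_s)+C\Delta .$$

### 2.3. Application to Bayesian networks

**Corollary 3.** *Let $P$ be any Bayesian network on $n$ finite-valued variables, with a known graph and $k$ table entries. Let $0<\beta<c$. From $\tilde O(k/\beta^2)$ samples, a fraction $\beta$ of them adversarial, a polynomial-time algorithm outputs a network $Q$ on the same graph such that, with probability at least $0.9$,*
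$$\|P-Q\|_{TV}\le C\beta\sqrt{n\log(1/\beta)}.$$

Each sample is treated as a batch of $n$ values. Estimating the tables one variable at a time gives only the bound $O(\beta n)$.

### 2.4. Learning the law of a Markov batch

Consider a known directed multigraph with $k$ edges, a start state, and a terminal state that can be reached from every state. A *chain* $p$ assigns to each nonterminal state a distribution on its outgoing edges. A clean batch is a walk from the start, which we assume terminates almost surely. Here the contexts are states, the observations are edges, and batch lengths may vary. Write $P$ and $Q$ for the laws of the entire walk under chains $p$ and $q$.

**Theorem 4.** *Let $0<\beta<c$ and $m\ge C(k/\beta^2+k\log^2(2k)/\beta)$. Given $m$ independent walks from $p$, at most $\beta m$ of them replaced adversarially, a polynomial-time algorithm outputs a chain $q$ such that, with probability at least $0.95$,*
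$$\|P-Q\|_{TV}\le C\beta\log^{3/2}(1/\beta).$$
*The bound remains valid if $q$ is replaced by $p$ at any set of states.*

Neither the error nor $m$ depends on the lengths of the walks or on the smallest transition probability. One state with $k$ parallel edges to the terminal shows that the error is nearly optimal and that $\tilde\Omega(k/\beta^2)$ walks are needed.

**Corollary 5.** *With $\beta$ and $m$ as in Theorem 4, the following can be learned in polynomial time with probability at least $0.9$.*

1. *A product distribution whose alphabet sizes sum to $k$, to TV distance $O(\beta\log(1/\beta))$.*
2. *The law of $n$ steps of a stationary walk on a known multigraph with $k$ edges, from batches of $n$ steps, to TV distance $O(\beta\log^{5/2}(1/\beta))$.*

### 2.5. Techniques

Our filter modifies the usual variance statistic in two ways. It replaces the square by Huber's function, so that a few extreme genuine batches cannot outweigh many moderately shifted adversarial ones. It also works directly with a near-maximizer of the semidefinite relaxation, without rounding.

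These choices permit an *alignment* argument. Suppose that a test makes genuine batches look like outliers. Reorient it in each context so that all their biases have the same sign. Residuals sum to zero, so the adversarial batches must cancel the total bias. The new test scores at least as much from the genuine batches' biases, and about as much again from the adversarial batches. A maximizing test must therefore already place a constant share of its score on adversarial batches.

## 3. Filtering algorithm

### 3.1. Notation

Let $L:=\lceil\ln(1/\beta)\rceil$ and $r:=\lceil8\beta m\rceil$. Let $W$ be the currently retained batches, $H\subseteq W$ the genuine ones, and $B:=W\setminus H$. Let $q_s$ be the empirical distribution of the observations in $W$ whose context is $s$. If there are none, $q_s$ is arbitrary.

A *test* is a function $f(s,x)$ with values in a Euclidean space. Write $pf(s)$ and $qf(s)$ for the means of $f(s,\cdot)$ under $p_s$ and $q_s$. The *drift* of $f$ is $\delta_s(f):=pf(s)-qf(s)$. Summing over the pairs $(s_i,x_i)$ of batch $b$, define
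$$Z_b:=\sum_i\big(f(s_i,x_i)-qf(s_i)\big),\qquad R_b:=\sum_i\|f(s_i,x_i)-qf(s_i)\|^2 .$$
Define $Y_b$ and $U_b$ in the same way with $p$ in place of $q$. Finally, let
$$\mu_b:=Z_b-Y_b=\sum_i\delta_{s_i},\qquad D_b:=\sum_i\|\delta_{s_i}\|,\qquad \mathcal D(f):=\sum_{b\in H}D_b .$$
The algorithm can compute $Z_b$ and $R_b$, and by the definition of $q$,
$$\sum_{b\in W}Z_b=0 .$$

A family $\mathcal T$ of tests, which may depend on $W$, is *admissible* if it satisfies three conditions.

* **(T1)** Every $f\in\mathcal T$ has $\|f\|\le L$ everywhere, and $\sum_{b\in T}R_b\le4rL$ for all $T\subseteq W$ with $|T|\le r$.
* **(T2)** If $f\in\mathcal T$ and the $e_s$ are unit vectors, then the scalar test $\langle f(s,x),e_s\rangle$ is in $\mathcal T$.
* **(T3)** Tests are linear in polynomially many vector coefficients. The allowed Gram matrices form a convex set over which linear functions can be maximized, to additive error 1, in polynomial time.

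**Essential properties of genuine batches.** For an absolute constant $C_1$, every $W$ with $|H|\ge m-r$, and every $f\in\mathcal T$, there is $I\subseteq H$ with $|H\setminus I|\le2r$ such that:

* **(E1)** $\|Y_b\|\le C_1L$ for all $b\in I$, and $\sum_{b\in H\setminus I}\|Y_b\|\le C_1rL$.
* **(E2)** $\big|\sum_{b\in I}(\|Y_b\|^2-U_b)\big|\le C_1rL^2$.
* **(E3)** If $f$ is scalar, then $\big|\sum_{b\in H}Y_b\big|\le C_1rL$.

### 3.2. The filtering algorithm

Let $K:=10(2C_1+4)L$. Huber's function is
$$h(z):=\max_{\|a\|\le K}\big(2\langle a,z\rangle-\|a\|^2\big).$$
It equals $\|z\|^2$ for $\|z\|\le K$, is $2K$-Lipschitz, and satisfies $2K\|z\|-K^2\le h(z)\le2K\|z\|$. Its gradient is twice the projection onto a ball, and so is 2-Lipschitz. Integrating $\langle\nabla h(y+t\mu)-\nabla h(t\mu),\mu\rangle$ over $t\in[0,1]$ gives
$$|h(y+\mu)-h(y)-h(\mu)|\le2\|y\|\,\|\mu\|.\tag{1}$$

The filtering statistic is
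$$\mathrm{val}(f):=\sum_{b\in W}\big(h(Z_b)-R_b\big),\qquad \mathrm{OPT}:=\sup_{f\in\mathcal T}\mathrm{val}(f).$$
Introduce one vector $a_b$ for each batch, as in the definition of $h$. The objective is then linear in the joint Gram matrix of these vectors and the test coefficients. For both families below, this is a bounded semidefinite program with an efficient separation oracle.

**Algorithm.** Start with all the batches and repeat the following steps at most $\lceil6\beta m\rceil$ times.

1. Compute $q$, and find $f^*\in\mathcal T$ with $\mathrm{val}(f^*)\ge\mathrm{OPT}-1$.
2. Set $\tau_b:=(\|Z_b(f^*)\|-K)_+$. If $\sum_{b\in W}\tau_b\le C_2rL$, stop and return $W$ and $q$.
3. Otherwise delete one batch, chosen with probability proportional to $\tau_b$.

Here $C_2$ is a sufficiently large constant. Computing each score to within $1/m$ suffices.

**Theorem 6.** *Suppose that $\mathcal T$ is admissible, the essential properties hold, and $\beta m\ge20$. With probability at least $0.99$, the algorithm stops in step 2 with $|H|\ge m-r$. At that point, for all $f\in\mathcal T$ and all $T\subseteq W$ with $|T|\le r$,*
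$$\mathcal D(f)\le CrL\qquad\text{and}\qquad\sum_{b\in T}\|Z_b(f)\|\le CrL .$$

*Proof.* Consider a round with $|H|\ge m-r$, and any $f\in\mathcal T$.

*Decomposing the statistic.* Since $\|f\|\le L$, we have $|R_b-U_b|\le4LD_b$. For $b\in I$, (1) and (E1) therefore give
$$\big|h(Z_b)-R_b-h(\mu_b)-(\|Y_b\|^2-U_b)\big|\le(2C_1+4)LD_b=KD_b/10 .$$
For $b\in H\setminus I$ we have $|h(Z_b)-h(\mu_b)|\le2K\|Y_b\|$. By (T1), the $R_b$ of the at most $3r$ batches in $W\setminus I$ sum to at most $12rL$. Summing, and using (E1) and (E2),
$$\Big|\mathrm{val}(f)-\sum_{H}h(\mu_b)-\sum_{B}h(Z_b)\Big|\le0.1K\mathcal D(f)+CrL^2 .\tag{2}$$

*Alignment.* Let $e_s$ be a unit vector with $\langle\delta_s(f),e_s\rangle=\|\delta_s(f)\|$, and let $\tilde f:=\langle f,e_s\rangle$. By (T2), $\tilde f\in\mathcal T$. Moreover
$$\mu_b(\tilde f)=D_b(f)\ge\|\mu_b(f)\|\qquad\text{and}\qquad\mathcal D(\tilde f)=\mathcal D(f).$$
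Since the $Z_b(\tilde f)$ sum to zero, (E3) gives
$$\sum_B|Z_b(\tilde f)|\ge\sum_HZ_b(\tilde f)\ge\mathcal D(f)-C_1rL .$$
Apply (2) to $\tilde f$ and use $h(z)\ge2K|z|-K^2$. For every $f\in\mathcal T$ this yields
$$\mathrm{OPT}\ge\sum_Hh(\mu_b(f))+1.9K\mathcal D(f)-CrL^2 .\tag{3}$$

*Deletions.* Combining (2) and (3) for $f^*$ gives $\sum_Bh(Z_b(f^*))\ge1.8K\mathcal D(f^*)-CrL^2$. Since $h(z)\le 2K\|z\|$, and by (E1),
$$\sum_B\tau_b\ge0.9\,\mathcal D(f^*)-CrL,\qquad\sum_H\tau_b\le\mathcal D(f^*)+C_1rL .\tag{4}$$
For large $C_2$, each deletion therefore removes an adversarial batch with conditional probability at least $1/3$.

During all $j=\lceil6\beta m\rceil$ rounds we have $|H|\ge m-\beta m-j\ge m-r$. At most $\beta m$ deletions can be adversarial. The probability of making $j$ deletions is thus at most
$$\Pr[\mathrm{Bin}(j,1/3)\le\beta m]\le e^{-\beta m/4}\le0.01 .$$

*The final round.* The stopping rule and (4) give $\mathcal D(f^*)\le CrL$ and $\sum_Bh(Z_b(f^*))\le CrL^2$. Since $h(\mu_b)\le2KD_b$, inequality (2) gives $\mathrm{OPT}\le CrL^2$.

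For every $f\in\mathcal T$, inequality (3) now gives $\mathcal D(f)\le CrL$. Then (2) gives $\sum_Bh(Z_b)\le CrL^2$, and hence $\sum_B\|Z_b\|\le CrL$. For genuine batches, use $\|Z_b\|\le\|Y_b\|+D_b$ and (E1). ∎

## 4. Tests for $\mathcal A_k$ distance

Let $\lambda:=\lceil4\log_2(mn)\rceil$. For each context $s$ in the input, cut the line into *atoms*: the observed values with context $s$, and the open gaps around them. There are at most $2mn+1$ atoms. Arrange them in a balanced binary tree with at most $\lambda$ levels, whose nodes are intervals $J$.

Let $\mathcal T_1$ consist of the tests $f(s,x)=\sum_{J\ni x}w_{s,J}$ such that
$$\|f\|^2\le L/n\ \text{ on every atom},\qquad\sum_{s,J}\|w_{s,J}\|^2\le2k\lambda L/n .$$
Set $f=0$ on contexts absent from the input. This family is admissible, because $R_b\le4L$, projections reduce norms, and the constraints are linear in the Gram matrix.

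**Lemma 7.** *Under the assumptions of Theorem 1, the essential properties hold for $\mathcal T_1$ with probability at least $0.99$.*

The proof is in Appendix B.

*Proof of Theorem 1.* Run the filter with $\mathcal T_1$. The distribution $q_s$ has no mass in the gaps. Hence filling a partly covered gap cannot decrease $p_s(A)-q_s(A)$, and emptying it cannot decrease $q_s(A)-p_s(A)$. Neither operation increases the number of intervals.

So $\|p_s-q_s\|_{\mathcal A_{k_s}}$ is attained by a set $A_s\in\mathcal A_{k_s}$ that is a union of atoms. This set is a disjoint union of at most $2k_s\lambda$ tree nodes. Therefore $f(s,x)=\sqrt{L/n}\,1[x\in A_s]$ is in $\mathcal T_1$. By Lemma 7 and Theorem 6, with probability at least $0.98$,
$$\sqrt{L/n}\sum_{b\in H}\sum_i\|p_{s_{bi}}-q_{s_{bi}}\|_{\mathcal A_{k_{s_{bi}}}}=\mathcal D(f)\le CrL .$$
Dividing by $|H|n\sqrt{L/n}$ gives the theorem. ∎

*Proof of Corollary 3.* Order the variables topologically, and let a context be a variable together with its parents' values. Encode values as real numbers and let $k_s$ be the alphabet size, so that $\mathcal A_{k_s}$ distance is TV distance.

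For a sample with contexts $s_1,\dots,s_n$, let $\ell:=\sum_i\|p_{s_i}-q_{s_i}\|_{TV}$. By Theorem 1, the mean of $\ell$ over $H$ is at most $Cn\Delta$. Since $\ell$ is linear in at most $k$ context indicators, the VC inequality (Appendix A) gives
$$\mathbb E_P\min(1,\ell)\le Cn\Delta+O(\beta).$$
Generate samples from $P$ and $Q$ one variable at a time, optimally coupled while they agree. The probability that they first disagree at a step where the partial sum of $\ell$ is at most 1 is at most $\mathbb E_P\min(1,\ell)$. The same bound holds for $\Pr_P[\ell>1]$. Hence $\|P-Q\|_{TV}\le2\,\mathbb E_P\min(1,\ell)$. ∎

## 5. Tests for Markov chains

Replace any input that is not a walk from start to terminal by a fixed such walk. Let $q$ be uniform at states that $W$ does not visit.

The chain $q$ terminates from every state. From a visited state it can follow the remainder of a retained walk. From an unvisited state it can reach a visited state or the terminal.

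The average visit counts over $W$ and the expected visit counts under $q$ satisfy the same flow equations. Because $q$ terminates, these equations have a unique solution. Thus, for every function $u$ of the state,
$$\mathbb E_q\sum_iu(s_i)=\frac1{|W|}\sum_{b\in W}\sum_iu(s_{bi}).\tag{5}$$

Let $\mathcal T_2$ consist of the tests $f=(f_e)$, indexed by edges, with $\|f_e\|\le1$ and $\sum_{b\in T}v_b(f)\le rL$ for all $T\subseteq W$ with $|T|\le r$. Here
$$v_b(f):=\sum_i\big(\|f_{e_i}\|^2+(q\|f\|^2)(s_i)\big).$$
This family is admissible, because $R_b\le2v_b$, projections reduce norms, and a violated constraint can be found by sorting the $v_b$.

**Lemma 8.** *Under the assumptions of Theorem 4, the essential properties hold for $\mathcal T_2$ with probability at least $0.99$.*

The proof is in Appendix C. Retained adversarial batches can shrink $\mathcal T_2$, so we must show that enough tests survive.

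Call a function $u$ from edges to $[0,1]$ *light* if $\mathbb E_q\sum_iu_{e_i}\le1$ from every starting state. A function of the state is regarded as a function of its outgoing edges.

**Lemma 9.** *Suppose that the conclusions of Theorem 6 hold for $\mathcal T_2$. Then for some $\eta\le C\beta L$, every scalar test $f$ for which both $f^2$ and $\delta(f)$ are light satisfies*
$$\mathbb E_q\sum_i\delta_{s_i}(f)\le\eta .\tag{6}$$

*Proof.* Let $\Lambda$ be the larger of $L$ and the supremum of $\frac1r\sum_{b\in T}\sum_iu_{e_{bi}}$ over light $u$ and $T\subseteq W$ with $|T|\le r$. It is finite. If $f^2$ is light then so is $qf^2$, and hence
$$\sqrt{L/(2\Lambda)}\,f\in\mathcal T_2 .\tag{7}$$

Let $u$ be light, and let $V(s)\in[0,1]$ be its expected total from state $s$. For an edge $e$ from $s$ to $s'$, put $g_e:=u_e+V(s')-V(s)\in[-1,2]$. Then $qg=0$. Along every walk $b$, genuine or not, the terms telescope:
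$$\sum_iu_{e_i}=V(\text{start})+Z_b(g).$$
From any state, orthogonality of martingale increments and the Markov property give
$$\mathbb E_q\sum_ig_{e_i}^2\le\mathbb E_q\Big(\sum_iu_{e_i}\Big)^2=\mathbb E_q\sum_i\big(u_{e_i}^2+2u_{e_i}V(s_{i+1})\big)\le3 .$$
So $(g/2)^2$ is light. By (7) and Theorem 6, $\sum_T|Z_b(g)|\le Cr\sqrt{\Lambda L}$. Hence $\Lambda\le\max(L,\,1+C\sqrt{\Lambda L})$, which forces $\Lambda\le CL$.

Now let $f$ be as in the statement. By (7), a constant multiple of $f$ is in $\mathcal T_2$, so $\sum_HD_b\le CrL$. Since $\delta(f)$ is light, $\sum_BD_b\le r\Lambda$. Equation (5) completes the proof. ∎

The next two lemmas show that these tests control the TV distance.

**Lemma 10.** *For every $u$ with values in $[0,1]$ there are factors $c(s)\in[0,1]$ such that $\tilde u_e:=c(s)u_e$, for $e$ leaving $s$, is light and*
$$\mathbb E_q\min\Big(1,\sum_iu_{e_i}\Big)\le\mathbb E_q\sum_i\tilde u_{e_i}.$$

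*Proof.* Write $qV(s)$ for the mean of $V$ at the next state. Monotone iteration from zero gives a solution of $V=\min(1,\,qu+qV)$ that vanishes at the terminal. Since $0\le V-qV\le qu$, we can choose $c$ with $c\cdot qu=V-qV$, and with $c=1$ wherever $V<1$.

By telescoping, the expected total of $\tilde u$ from $s$ is $V(s)\le1$. Stop the walk when it first reaches a state with $V=1$. Before then $\tilde u=u$, and from then on the expected total of $\tilde u$ is 1. The inequality follows. ∎

**Lemma 11.** *If (6) holds for every scalar $f$ with $f^2$ and $\delta(f)$ light, then for every integer $J\ge1$,*
$$\|P-Q\|_{TV}\le C\big(\eta\sqrt J+2^{-J}\big).$$

*Proof.* Put $x_e:=\min(p_e/q_e,2)-1$, with $x_e:=0$ if $q_e=0$. Let $a(s)$ be the sum of $p_e-q_e$ over the edges leaving $s$ that have $p_e>2q_e$. Then $-a\le qx\le0$. Along a walk from $q$, define
$$X:=\Big(\sum_ix_{e_i}^2\Big)^{1/2},\qquad A:=\sum_ia(s_i),\qquad M:=\sum_i\big(x_{e_i}-qx(s_i)\big).$$

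We have $\|P-Q\|_{TV}\le\mathbb E_q\big(1-\prod_i(1+x_{e_i})\big)_+$. When $X+A\le1/2$, the inequality $1+x\ge e^{x-x^2}$ bounds the integrand by $|M|+A+X^2$.

Stop the martingale $M$ when the running value of $X+A$ first exceeds $1/2$. The square root of its quadratic variation is then at most $\min(5/2,\,X+A)$. Davis's inequality gives
$$\|P-Q\|_{TV}\le C\,\mathbb E_q\min(1,A)+C\,\mathbb E_q\min(1,X).\tag{8}$$

*The term $A$.* Apply Lemma 10 to $a$, and let $f_e:=c(s)1[p_e>2q_e]$. Then $\delta(f)=ca$ and $qf^2\le ca$, so both are light. By (6), $\mathbb E_q\min(1,A)\le\eta$.

*The term $X$.* For $1\le j\le J$, apply Lemma 10 to $\min(1,4^jx_e^2)$ and call the result $\tilde u^j$. The function $u:=\sum_j2^{-j}\tilde u^j$ is light, and
$$\mathbb E_q\min(1,X)\le2^{-J}+\sum_j2^{-j}\Pr_q[X>2^{-j}]\le2^{-J}+\mathbb E_q\sum_iu_{e_i}.$$
Let $\phi_e:=\max_j(\tilde u^j_e)^{1/2}$. Summing two geometric series,
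$$u_e\le\sum_j\min\big(2^{-j}\phi_e^2,\ 2^jx_e^2\big)\le4\phi_e|x_e| .$$
Put $f_e:=\mathrm{sign}(p_e-q_e)\phi_e/\sqrt J$. Then $f^2\le\frac1J\sum_j\tilde u^j$ is light. Since $|p_e-q_e|\ge q_e|x_e|$, we have $\delta(f)\ge qu/(4\sqrt J)$.

Scale $f$ down at each state until equality holds. Both $f^2$ and $\delta(f)$ are then light, so (6) gives $\mathbb E_q\sum_iu_{e_i}\le4\eta\sqrt J$. ∎

*Proof of Theorem 4.* Combine Lemma 8, Theorem 6, Lemma 9, and Lemma 11 with $J=2L$.

For the last assertion, let $p'$ agree at each state with either $p$ or $q$. Given a test, set it to zero at the states where $p'=q$. Its drift under $p$ then equals its original drift under $p'$. So (6) holds for $p'$ as well, and Lemma 11 and the triangle inequality apply. ∎

*Proof of Corollary 5.* For part 1, use a path with parallel edges, so that every state is visited exactly once. By (8), it suffices to show that $\mathbb E_q\min(1,X)\le2\eta$.

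Choose $\theta>0$ with $\sum_eq_e\min(1,x_e^2/\theta^2)=1$, and let $f_e$ be $x_e/\theta$ clipped to $[-1,1]$. If no such $\theta$ exists, take $\theta=0$ and $f_e=\mathrm{sign}(x_e)$. In both cases $f^2$ is light. The total drift $\sigma:=\sum_s\delta_s(f)$ is at least $\theta$, and at least $\sum_eq_e|x_e|1[|x_e|>\theta]$. Splitting the edges at $|x_e|=\theta$ therefore gives $\mathbb E_qX\le2\sigma$. Applying (6) to $f/\max(1,\sigma)$ gives $\min(1,\sigma)\le\eta$, as required.

For part 2, let $\pi$ be the stationary initial law and let $\ell:=\max(1,\lfloor n/L\rfloor)$. Cut each batch after an independent geometric number of steps with mean $\ell$. This number exceeds $n$ with probability at most $\beta$, and we count such batches as corrupted. With probability at least $0.99$, at most $3\beta m$ batches are then corrupted.

The cut walks come from a terminating chain with at most $4k$ edges. It has a new start state that draws from $\pi$, and a clock copy of each state that decides whether to continue. Apply Theorem 4 with $3\beta$, and restore the true probabilities at the start and clock states.

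A cut walk has at least $\ell$ steps with probability at least $1/e$. Hence the true and learned laws of $\ell$ steps from $\pi$ are within TV distance $C\beta L^{3/2}$. Split the $n$ steps into $O(L)$ windows, and switch them from the true to the learned chain one at a time, last window first. By stationarity, each switch costs at most $C\beta L^{3/2}$. So does replacing $\pi$ by the learned initial law. ∎

## Appendix A. Standard inequalities

Below, the $\xi_b$ are independent uniform signs.

* **Vector martingales** (Pinelis, 1994). A Hilbert-space martingale that starts at zero and has $n$ increments of norm at most $a$ satisfies $\Pr[\|M_n\|\ge t]\le2e^{-t^2/(2na^2)}$.
* **Matrix Khintchine** (Tropp, 2015). Symmetric $D\times D$ matrices satisfy $\mathbb E\|\sum_b\xi_bG_b\|\le\sqrt{2\ln(2D)}\,\|\sum_bG_b^2\|^{1/2}$.
* **Symmetrization and contraction** (Ledoux & Talagrand, 1991). For independent $G_b$ and 1-Lipschitz $\varphi$ with $\varphi(0)=0$,
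$$\mathbb E\sup_\Gamma\Big|\sum_b\big(\varphi(\langle\Gamma,G_b\rangle)-\mathbb E\varphi(\langle\Gamma,G_b\rangle)\big)\Big|\le4\,\mathbb E\sup_\Gamma\Big|\Big\langle\Gamma,\sum_b\xi_bG_b\Big\rangle\Big| .$$
* **VC inequality** (Devroye & Lugosi, 2001). For $m$ i.i.d. points in $\mathbb R^k$, with probability at least $0.999$ the empirical and true measures of all halfspaces differ by at most $C\sqrt{k/m}$.
* **Grothendieck's inequality** (Pisier, 2012). For vectors of norm at most 1, $|\sum_{ij}G_{ij}\langle u_i,v_j\rangle|\le2\max_{\sigma,\tau}\sum_{ij}G_{ij}\sigma_i\tau_j$, where $\sigma,\tau$ range over sign vectors.
* **Davis's inequality** (Davis, 1970). A martingale that starts at zero and has increments $d_i$ satisfies $\mathbb E\sup_i|M_i|\le C\,\mathbb E(\sum_id_i^2)^{1/2}$.

## Appendix B. Proof of Lemma 7

**Passing to a fixed family.** The trees depend on the corrupted data, so we first embed $\mathcal T_1$ in a family that does not.

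Generate each clean observation as $F_s^{-1}(u)$, where $F_s$ is the distribution function of $p_s$ and $u$ is a fresh uniform variable. Divide $(0,1)$ into $2^\lambda$ equal cells. With probability at least $1-(mn)^{-2}$, the $mn$ uniform variables fall in distinct cells. Represent each cell by the variable it contains, or by its midpoint if it contains none.

Given $f\in\mathcal T_1$, let $g(s,\cdot)$ be constant on each cell, with the value of $f(s,F_s^{-1}(\cdot))$ at the cell's representative. Then $g$ agrees with $f$ on all clean observations, and $\|g\|^2\le L/n$. In each context the two functions differ on at most $2mn$ cells, up to a null set. Their means therefore differ by at most $4\sqrt{L/n}\,(mn)^{-3}$. Replacing $f$ by $g$ changes the quantities $Y_b$, $\|Y_b\|^2$ and $U_b$ by $O(L)$ in total over all batches, which is negligible.

Each tree node becomes an interval of cells, which is a disjoint union of at most $2\lambda$ dyadic intervals. Nodes on one level are disjoint, so each dyadic interval is used at most $\lambda$ times. By Cauchy–Schwarz, $g$ is a combination of dyadic indicators whose coefficients have a Gram matrix $\Gamma$ with
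$$\operatorname{tr}\Gamma\le4k\lambda^3L/n .$$
Let $\mathcal G$ be the set of all Gram matrices satisfying this bound and $\|g\|^2\le L/n$. It does not depend on the data.

**Matrix concentration.** For a clean pair $(s,u)$, take the vector indicating the dyadic intervals of context $s$ that contain $u$. Subtract its mean over $u$ and call the result $\psi$. Then $\|\psi\|^2\le\lambda$. Put
$$y_b:=\sum_i\psi_{bi},\qquad M_b:=\sum_i\psi_{bi}\psi_{bi}^\top,\qquad\Sigma:=\sum_b\mathbb EM_b .$$
Then $\|Y_b\|^2=\langle\Gamma,y_by_b^\top\rangle$ and $U_b=\langle\Gamma,M_b\rangle$. The $\psi_{bi}$ are martingale differences, so $\mathbb Ey_by_b^\top=\mathbb EM_b$.

Let $S:=\Sigma+\rho\,\mathrm{Id}$ with $\rho:=mn/(4k\lambda^3)$. Every $\Gamma\in\mathcal G$ has $\langle\Gamma,S\rangle\le2mL$.

Let $G_b$ be either $S^{-1/2}y_by_b^\top S^{-1/2}$ for all $b$, or $S^{-1/2}M_bS^{-1/2}$ for all $b$. In both cases $\sum_b\mathbb EG_b\preceq\mathrm{Id}$. The vector martingale inequality gives
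$$a:=\lambda\,\mathbb E\max_b\|G_b\|\le Cn\lambda^3/\rho\le\beta^2 .$$
Given the data, the $G_b$ act on a space of dimension at most $mn$. Let $E:=\mathbb E\|\sum_b\xi_bG_b\|$. Matrix Khintchine, Cauchy–Schwarz and symmetrization give
$$E\le C\Big(a\,\mathbb E\Big\|\sum_bG_b\Big\|\Big)^{1/2}\le C\sqrt{a(1+2E)} .$$
Hence $E\le C\beta$.

For every symmetric matrix $G$ we have $|\langle\Gamma,G\rangle|\le\langle\Gamma,S\rangle\|S^{-1/2}GS^{-1/2}\|$. By contraction, each of the sums
$$\sum_b\|Y_b\|^2,\qquad\sum_bU_b,\qquad\sum_b(\|Y_b\|^2-8L^2)_+$$
therefore has expected maximal deviation from its mean, over $\mathcal G$, at most $C\beta mL$.

The first two sums have equal means. The third has mean at most $16\beta mL$, because $\Pr[\|Y_b\|\ge t]\le2e^{-t^2/(8L)}$. Also $\|\sum_bY_b\|\le\sqrt{\operatorname{tr}\Gamma}\,\|\sum_by_b\|$ and $\mathbb E\|\sum_by_b\|^2\le mn\lambda$.

By Markov's inequality, with probability at least $0.995$, all tests satisfy
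$$\Big|\sum_b(\|Y_b\|^2-U_b)\Big|+\sum_b(\|Y_b\|^2-8L^2)_++\Big\|\sum_bY_b\Big\|\le CrL,$$
where the sums run over all clean batches.

It follows that any $2r$ clean batches have $\sum\|Y_b\|^2\le CrL^2$, $\sum\|Y_b\|\le CrL$ and $\sum U_b\le8rL$. Let $I$ be $H$ without its $r$ batches of largest $\|Y_b\|$. At most $2r$ clean batches lie outside $I$, and (E1)–(E3) follow. ∎

## Appendix C. Proof of Lemma 8

The assumption on $m$ implies $k\log^2m\le Cr$. For an edge $e$ leaving $s$, let $N_{be}$ be the number of times clean walk $b$ uses $e$. Let $\bar N_{be}$ be $p_e$ times the number of its visits to $s$. Put
$$z_b(f):=\sum_e(N_{be}+\bar N_{be})\|f_e\|^2 .$$
For a scalar test $g$, the quantities $Y_b(g)$, $U_b(g)$ and $z_b(g)$ are linear in the count vector $(N_{be})_e$, and $U_b\le2z_b$. We assume the VC inequality for these vectors, with error at most $\beta$.

If $|g_e|\le1/2$ for all $e$, the inequality $e^{x-x^2}\le1+x$ shows that
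$$\mathbb E\exp\Big(Y_b(g)-\sum_eN_{be}g_e^2\Big)\le1 .\tag{9}$$
The same holds for the walk cut at any stopping time.

**Small collections of walks.** For a collection $T$ of clean walks, let $y_e$ and $z_e$ be the sums over $T$ of $N_{be}-\bar N_{be}$ and $N_{be}+\bar N_{be}$. Let $\chi_e:=y_e^2/z_e$, with $0/0:=0$. We claim that with probability at least $0.995$, every $T$ of size $j\le r$ has
$$\sum_e\chi_e\le\omega_j:=C\big(k\log m+j\log(em/j)\big).\tag{10}$$

Given that a walk visits $s$, its number of visits is geometric, say with mean $\gamma_s$. Put $\kappa_e:=p_e\gamma_s$. A geometric variable with mean $\gamma_s$ is below $\gamma_s/m^3$ with probability at most $m^{-3}$. Together with Markov's inequality, this shows that except with probability $3k/m^2$, every nonzero $N_{be}+\bar N_{be}$ lies in $[\kappa_e/m^3,\kappa_em^3]$. Every nonzero $z_e$ then lies in $[\kappa_e/m^3,\kappa_em^4]$.

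Let $\chi_e':=\min(\chi_e,m)$. If $\chi_e<1$, put $g_e:=0$. Otherwise give $g_e$ the sign of $y_e$, and let $|g_e|$ be the power of two in
$$\Big(\tfrac14\sqrt{\chi_e'/z_e},\ \tfrac12\sqrt{\chi_e'/z_e}\,\Big].$$
In the latter case $|g_e|\le1/2$ and $y_eg_e-z_eg_e^2\ge\chi_e'/8$.

Each $g_e$ belongs to a fixed set of $O(\log m)$ values. By (9), independence, and a union bound over $T$ and these vectors $g$, we get $\sum_e\chi_e'\le\omega_j$. Finally, $\omega_j\le CrL<m$ for small $\beta$. So no $\chi_e$ was truncated, and (10) follows.

**Property (E1).** Fix $W$ and $f\in\mathcal T_2$. Call a scalar test $g$ *dominated* if $|g_e|\le\|f_e\|$ for all $e$.

For $a,b\ge0$ we have $a+b\le4a+4(a-b)^2/(a+b)$. So for $T\subseteq H$ with $|T|\le r$,
$$\sum_Tz_b(f)\le4\sum_Tv_b(f)+4\omega_r\le C_3rL .$$
For dominated $g$, Cauchy–Schwarz gives
$$\Big|\sum_TY_b(g)\Big|\le\Big(\omega_{|T|}\sum_Tz_b(f)\Big)^{1/2}.\tag{11}$$
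Splitting $T$ by sign gives $\sum_T|Y_b(g)|\le CrL$. Grothendieck's inequality, applied to the matrix with entries $(N_{be}-\bar N_{be})\|f_e\|$, then gives $\sum_T\|Y_b(f)\|\le C_4rL$.

Let $I$ consist of the $b\in H$ with $z_b(f)\le C_3L$ and $\|Y_b(f)\|\le C_4L$. Each condition excludes fewer than $r$ batches, and (E1) follows.

**Properties (E2) and (E3).** Let $g$ be dominated. At most $3r$ clean walks lie outside $I$. By the VC inequality, a fresh walk therefore has $z(g)>C_3L$ with probability $O(\beta)$.

Stop a fresh walk when the running value of $z(g)$ first exceeds $C_3L$. Let $Y^*,U^*$ be the stopped versions of $Y,U$. They equal $Y,U$ except with probability $O(\beta)$, and $U^*\le2C_3L+4$. Inequality (9) gives $\mathbb Ee^{\pm Y^*/2}\le e^{CL}$, and the same bound holds at all earlier times. Hence $\mathbb EY^*=0$ and $\mathbb E(Y^*)^2=\mathbb EU^*$.

Let $[\,\cdot\,]$ denote clipping to $[-\theta,\theta]$, where $\theta$ is a sufficiently large constant multiple of $L$. The preceding bounds give
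$$\Pr(|Y|>\theta)=O(\beta),\qquad\big|\mathbb E[Y]\big|=O(\beta L),\qquad\big|\mathbb E\big([Y]^2-[U]\big)\big|=O(\beta L^2).$$
Integrating the VC inequality over thresholds transfers these estimates to the clean sample. Removing the at most $3r$ walks outside $I$ gives
$$\Big|\sum_I[Y_b]\Big|\le CrL,\qquad\Big|\sum_I\big([Y_b]^2-U_b\big)\Big|\le CrL^2,$$
and only $O(r)$ of the $Y_b$ are actually clipped.

By (11), among the members of $I$ with a given sign of $Y_b(g)$, the $j$th largest $Y_b(g)^2$ is at most $C_3L\omega_j/j$ for $j\le r$. The squares of any $r$ members therefore sum to at most
$$2C_3L\sum_{j\le r}\omega_j/j\le CL(k\log^2m+rL)\le CrL^2 .$$
So the clipping can be removed from both estimates. For scalar $f$, the first estimate with $g=f$, together with (E1), gives (E3).

The second estimate bounds the quadratic form $\sum_I(Y_b(g)^2-U_b(g))$ by $CrL^2$ for all dominated $g$. By polarization, the associated bilinear form is bounded by $2CrL^2$ on dominated pairs. Grothendieck's inequality extends the bound to the vectors $f_e$, which is (E2). ∎

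## References

Acharya, J., Diakonikolas, I., Li, J., & Schmidt, L. 2017. Sample-optimal density estimation in nearly-linear time. *SODA*.

Arulandu, A., Diakonikolas, I., Kane, D., & Li, J. 2025. Agnostic product mixed state tomography via robust statistics. arXiv:2510.08472.

Chen, S., Li, J., & Moitra, A. 2019. Efficiently learning structured distributions from untrusted batches. arXiv:1911.02035.

Chen, S., Li, J., & Moitra, A. 2020. Learning structured distributions from untrusted batches: Faster and simpler. arXiv:2002.10435.

Chen, Y., Zhang, X., Zhang, K., Wang, M., & Zhu, X. 2023. Byzantine-robust online and offline distributed reinforcement learning. *AISTATS*.

Cheng, Y., Diakonikolas, I., Kane, D., & Stewart, A. 2018. Robust learning of fixed-structure Bayesian networks. arXiv:1606.07384.

Davis, B. 1970. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8.

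Devroye, L., & Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., & Stewart, A. 2016. Robust estimators in high dimensions without the computational intractability. *FOCS*.

Jain, A., & Orlitsky, A. 2019. Optimal robust learning of discrete distributions from batches. arXiv:1911.08532.

Jain, A., & Orlitsky, A. 2020. A general method for robust learning from batches. arXiv:2002.11099.

Jain, A., & Orlitsky, A. 2021. Robust density estimation from batches: The best things in life are (nearly) free. *ICML*.

Kamath, G., Majid, M., Moitra, A., Mouzakis, A., & Ullman, J. 2026. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.

Ledoux, M., & Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Maity, S., & Mitra, A. 2026. Learning from unreliable trajectories: Adversarially-robust federated Q-learning. arXiv:2610.06918.

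Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.

Pisier, G. 2012. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 49.

Qiao, M. 2018. Do outliers ruin collaboration? *ICML*.

Qiao, M., & Valiant, G. 2017. Learning discrete distributions from untrusted batches. arXiv:1711.08113.

Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., & Foster, D. 2025. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.

Tropp, J. 2015. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.

Zhang, Z., Ji, X., & Du, S. 2021. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
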